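# Work Extraction from Nonreciprocal Brownian Particles below the Critical Duration: A Universal Short-Time Law for Shaped Traps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two rigid harmonic traps cannot draw work from a nonreciprocal Brownian dimer in a cycle shorter than a critical duration. We determine what is possible when each trap may take any smooth shape but still acts on one particle, without feedback. We treat overdamped particles that start in a steady state and interact along one axis through smooth confining forces with bounded derivatives, linear or not. If the traps also extend in a transverse direction, the supremum of the mean work extracted in a cycle of duration $T$ is $T^2\sum_i\langle q_i^2\rangle/(16k_B\Theta)+o(T^2)$ as $T\to0$. Here $\Theta$ is the bath temperature and $q_i$ is the steady heat flow from particle $i$ at a given position. The optimum is approached by turning a fine grating, which converts the heat flow into transverse fluctuations. On a strict line the same upper bound holds, and a universal positive fraction of it is reached. Thus, if barrier height and resolution are unrestricted, every nonequilibrium steady state in this class yields work in arbitrarily short cycles.

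*Introduction*—A nonequilibrium steady state consumes energy at a fixed rate, and a controller can divert part of that energy into work [1]. How much is available in a given time depends on the potentials that the controller can apply. The standard choices in finite-time control are a few trap parameters [2] or an arbitrary potential on the whole configuration space [3]. Optical manipulation of several particles lies in between: each trap can be shaped, but it acts on one particle.

Bao [4] solved the minimum-work problem for a nonreciprocal dimer in two translated harmonic traps. For cycles shorter than a critical duration $T_c$, the best protocol leaves the traps at rest. Zhao and Xu [5] found a minimum period for a harmonic Brownian gyrator at constant entropy, and showed that anharmonic deformations remove it. Their potential is a joint function of both coordinates and draws on the stationary current. That mechanism is unavailable to the traps of Ref. [4], because the stationary current of either particle alone is zero. Hidden forces can also be exploited by measuring positions and applying feedback [6,7], while restrictions to local control have been studied for quantum engines [8].

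Here we ask whether the waiting time $T_c$ survives when each trap has arbitrary shape. We show that it does not, and we find the short-time law that replaces it. We know of no earlier sharp result for this control class.

The extractable work is quadratic in the duration and additive over traps. It depends on the interactions only through the local heat flows. The coefficient is exactly $1/16$ when a transverse direction is available. On a strict line we bound it between $1/16$ and a positive universal constant.

*Model*—We set friction and $k_B\Theta$ to unity. Particle $i=1,\dots,N$ has position $X_i=(x_i,y_i)$, where $x_i$ lies on the interaction axis and $y_i\in\mathbb R^m$ is transverse. The strict line is $m=0$. With independent unit white noises $\xi_i,\zeta_i$,

$$
\begin{aligned}
\dot x_i&=f_i(x)-\partial_{x_i}V_i(X_i,t)+\sqrt2\,\xi_i,\\
\dot y_i&=-y_i-\nabla_{y_i}V_i(X_i,t)+\sqrt2\,\zeta_i .
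\end{aligned}\tag{1}
$$

The force $f$ includes the interactions and the resting traps. We assume that it is smooth, with bounded derivatives of every order $\ge1$. We also assume confinement: $x^{\mathsf T}Sf(x)\le C-c|x|^2$ for some positive-definite $S$ and $c>0$. Every stable linear network qualifies, also with added saturating forces such as the $\tanh$ force of Ref. [4]. For the dimer, with positions measured from rest,

$$
f_1=-x_1+a(x_2-x_1),\qquad f_2=-x_2-b(x_2-x_1),
$$

where $\rho=1+a+b>0$ and $\alpha=(a-b)/2$.

A protocol is a choice of potentials $V_i$ for $i$ in a set $\mathcal C$ of controlled traps, vanishing outside $0\le t\le T$. They are smooth in $X_i$ and piecewise smooth in $t$, with finitely many jumps. Spatial derivatives of $V_i$ and $\partial_tV_i$ of order $\ge2$ are bounded, with bounds that may depend on the protocol. The zero-target cycles of Ref. [4] are the case $V_i=-\lambda_i(t)x_i$.

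The system starts in its steady state. Let $\pi(x)$ be the longitudinal density, $\pi_i$ its marginals, and $\nu=f-\nabla\ln\pi$ the local mean velocity. We write $\langle\cdot\rangle$ and $\|\cdot\|$ for the mean and root mean square at time $t$, with a subscript $0$ for the steady state.

A confined stationary current on a line vanishes. Hence $\langle\nu_i|x_i\rangle_0=0$, or equivalently $\bar f_i\equiv\langle f_i|x_i\rangle_0=\partial_i\ln\pi_i$. With $\tilde f_i=f_i-\bar f_i$, the heat flow from particle $i$ to the bath at position $x_i$ is

$$
q_i(x_i)\equiv\langle\nu_if_i|x_i\rangle_0=\langle\tilde f_i^2+\partial_i\tilde f_i\,|x_i\rangle_0 .\tag{2}
$$

The second form follows by integration by parts. The sum $\sum_i\langle q_i\rangle_0=\|\nu\|_0^2\equiv\sigma$ is the entropy production rate.

*Objective: the mean work*—The work done on the system is $W=\sum_iW_i$, where $W_i=\int\langle\partial_tV_i\rangle\,dt$ includes the jumps. Let $W^*(T)$ be its infimum over protocols.

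Let $p$ be the joint density, $p_i$ the density of $X_i$, and $v$ the local mean velocity, so that $\partial_tp=-\nabla\cdot(pv)$. Define

$$
\bar v_i=\langle v_i|X_i\rangle,\qquad g_i=\langle\tilde f_i|X_i\rangle .
$$

Thus $g_i$ is the excess force visible to trap $i$, and it vanishes at $t=0$. If $e$ is the unit vector along the axis, then $\bar v_i=-\nabla V_i+eg_i-\nabla\ln[p_i/p_i(0)]$. Since $W_i=-\int\langle\nabla V_i\cdot\bar v_i\rangle dt$ for a cycle,

$$
W_i=\int_0^T\langle|\bar v_i|^2-g_i\,e\cdot\bar v_i\rangle\,dt+D_{\rm KL}[p_i(T)\|p_i(0)] .\tag{3}
$$

Completing the square gives

$$
W\ge-\frac14\sum_{i\in\mathcal C}\int_0^T\|g_i\|^2dt .\tag{4}
$$

The factor $1/4$ is familiar from feedback on hidden forces [6]. Here there is no measurement, so the traps must build up $g_i$ themselves.

*Short cycles: a universal work law*—Let $\mathcal Q=\sum_{i\in\mathcal C}\langle q_i^2\rangle_0$. Our main result is that, under the assumptions above,

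$$
W^*(T)=-\frac{\mathcal Q}{16}\,T^2+o(T^2)\qquad(m\ge1)\tag{5}
$$

as $T\to0$. On the strict line,

$$
-\frac{\mathcal Q}{16}T^2-o(T^2)\le W^*(T)\le-c_1\mathcal Q\,T^2+o(T^2)\qquad(m=0),\tag{6}
$$

where $c_1>0$ does not depend on $f$, $N$ or $\mathcal C$.

If all traps are controlled, then $\mathcal Q\ge\sigma^2/N$. Since $W^*$ is nonincreasing in $T$, it follows that $\sigma>0$ implies $W^*(T)<0$ for every $T>0$, also on the line.

For linear forces $f=-Ax$, each $q_i$ is constant. If $\Sigma$ is the steady covariance, then $\Omega=A\Sigma-1$ is antisymmetric and satisfies $A\Omega+\Omega A^{\mathsf T}=A-A^{\mathsf T}$, and $q_i=(\Omega A^{\mathsf T})_{ii}$. For the dimer this gives $q_1=2\alpha a/(\rho+1)$ and $q_2=-2\alpha b/(\rho+1)$; such heat flows were analyzed in Ref. [9]. With both traps controlled and $m\ge1$,

$$
W^*(T)=-\frac{\alpha^2(a^2+b^2)}{4(\rho+1)^2}\,T^2+o(T^2).\tag{7}
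$$

For $a>b>0$, particle 2 absorbs heat from the bath. Its trap nevertheless delivers work, because only $q_i^2$ enters.

*How fast a hidden force becomes visible*—The bound in Eqs. (5) and (6) rests on an inequality from which the trap potentials drop out. Let $\phi(x)$ be smooth and bounded, with bounded gradient, and put

$$
G=\langle\phi|X_i\rangle,\qquad K=\operatorname{Cov}(\phi,\tilde f_i|X_i)+\langle\partial_i\phi|X_i\rangle .
$$

The continuity equation gives

$$
\tfrac12\tfrac{d}{dt}\|G\|^2=\langle v\cdot\nabla(\phi G-\tfrac12G^2)\rangle
=\langle G\,v\cdot\nabla\phi\rangle+\langle(\phi-G)\,v_i\cdot\nabla G\rangle .
$$

At fixed $X_i$, the velocity $v_i$ equals $e\tilde f_i-\nabla_i\ln(p/p_i)$ plus a constant. Therefore $\langle(\phi-G)v_i|X_i\rangle=eK-\nabla G$, and the last term above is at most $\|K\|^2/4$. Integration yields

$$
\|G(t)\|\le\|G(0)\|+\Big(\frac12\int_0^t\|K\|^2dt'\Big)^{1/2}+\sup|\nabla\phi|\int_0^t\|v\|\,dt' .\tag{8}
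$$

For $\phi=\tilde f_i$, Eq. (2) shows that $K=q_i$ at $t=0$. The End Matter controls the errors and proves that

$$
\|g_i(t)\|\le\|q_i\|_0\sqrt{t/2}+o(\sqrt T)\tag{9}
$$

uniformly over $t\le T$ and over all protocols with $W\le0$. Inserting Eq. (9) into Eq. (4) gives $W^*\ge-\mathcal QT^2/16-o(T^2)$ for every $m$.

*Optimal protocols: barriers and a turning grating*—Thin, closely spaced barriers reduce the mobility across them [10]. In the limit of vanishing thickness they cost no work to insert (End Matter). Put $\epsilon=\sqrt T$ and $\tau=t/T$. We use barriers to give each controlled particle a coordinate $\eta_i$ on a circle, with initial density $\mu$, that obeys $d\eta_i=(s/\epsilon)\,dx_i$.

On the line, take $\eta_i=x_i/\epsilon+\vartheta_i$ modulo $2\pi$, with $s=1$ and $\mu$ uniform. The barriers impose a smooth mobility $\kappa(\eta_i)\in(0,1)$. We average over the phases $\vartheta_i$, since some fixed choice does at least as well as the average.

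For $m\ge1$, fix a smooth positive density $\mu$ on a circle. Define $\eta_i$ from one transverse component by $y_{i,1}=h\int_0^{\eta_i}\mu$. Place impermeable barriers along the level lines of $x_i-\epsilon\eta_i/s(\tau)$, where $s>0$ is a step function, and let $h\to0$. The particle then slides along the channels of this grating with mobility $\kappa=1$. Such a variable gear is analogous to the time-varying transformer of Delvenne and Sandberg [11].

In both cases we add a weak potential $T\Psi_i$, where $\Psi_i=\psi_i(x_i)U(\eta_i,\tau)$ and $\psi_i$ is smooth with compact support. Let $D=s\partial_\eta$, and let $D^\dagger$ be its adjoint in $L^2(\mu)$. The density $P$ with respect to $dx\prod_i\mu(\eta_i)d\eta_i$ starts at $\pi$ and obeys

$$
\partial_\tau P=\sum_i(\epsilon\partial_i-D_i^\dagger)\,\kappa_i\big[(D_i+\epsilon\partial_i-\epsilon f_i)P+\epsilon^2P\,(D_i+\epsilon\partial_i)\Psi_i\big].\tag{10}
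$$

Uncontrolled particles have $D_i=0$, $\kappa_i=1$ and $\Psi_i=0$. Expanding in $\epsilon$ and letting $\psi_i\to q_i$ (End Matter) gives

$$
\limsup_{T\to0}\frac{W^*}{T^2}\le w\,\mathcal Q,\qquad w=\int\langle r\,\partial_\tau U\rangle_\mu\,d\tau ,\tag{11}
$$

where the integral includes jumps. The function $r(\eta,\tau)$ is determined by

$$
\partial_\tau\gamma=D^\dagger\kappa\,(1-D\gamma),\qquad
\partial_\tau r=D^\dagger\kappa\,[\gamma-D(r+U)],\tag{12}
$$

with $\gamma=r=0$ initially. The forces no longer appear in this reduced problem.

On the line, a static potential that is switched on and off suffices. Let $r_*$ be $r(\cdot,1)$ for $U=0$, and hold $U=r_*/2$ during the cycle. Then

$$
w=-\langle Ur_*\rangle_\mu+\langle U(1-e^{-D^\dagger\kappa D})U\rangle_\mu\le-\tfrac14\langle r_*^2\rangle_\mu .
$$

For $\kappa=(1+d\cos\eta)/2$ with small $d$, Eq. (12) gives

$$
\gamma=d(1-e^{-\tau/2})\sin\eta+O(d^2),\qquad
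r_*=-d\big(1-\tfrac32e^{-1/2}\big)\cos\eta+O(d^2).
$$

Fixing one small $d\ne0$ makes $r_*\neq0$, which proves Eq. (6).

For $m\ge1$ we use two stages. Until $\tau=1-\tau_0$, set $U=0$ and turn the grating according to $s=[2(\tau+\tau_0)]^{-1/2}$. For a standard Gaussian $\mu$ one has $D^\dagger=s(\eta-\partial_\eta)$, and Eq. (12) is solved by

$$
\gamma=s\tau\eta,\qquad r=\tfrac12s^2\tau^2(\eta^2-1).\tag{13}
$$

This stage ends with $r_*=\tfrac14(1-\tau_0)^2(\eta^2-1)$. In the second stage we take $s$ large, switch on $U=-r_*$, and ramp $U$ linearly to zero. The End Matter shows that this gives

$$
w\to-\tfrac12\langle r_*^2\rangle_\mu=-\frac{(1-\tau_0)^4}{16}.\tag{14}
$$

It also justifies replacing the Gaussian by a density on a circle and $s$ by a step function. Letting $\tau_0\to0$ proves Eq. (5).

The protocol has a simple interpretation. The first stage costs no work and needs no knowledge of the forces. In the limit $\tau_0\to0$ it changes the variance of $\eta_i$ at position $x_i$ from $1$ to $\Theta_i=1+q_iT/2+o(T)$. The second stage collects the free energy of this heated or cooled mode, $\frac12(\Theta_i-1-\ln\Theta_i)\simeq q_i^2T^2/16$.

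*Discussion*—The waiting time of Ref. [4] comes from the rigidity of the traps. Shaped traps remove it, although none of them sees a current. What remains of their locality is the exponent in Eq. (5): the visible force grows at most as $\sqrt t$, so the mean power vanishes linearly in $T$.

Heat flow is known to measure the violation of the fluctuation-dissipation relation [12]. Equation (5) gives this quantity a further operational meaning, since its mean square fixes the work available to a local controller at short times. The bound holds for any number of transverse coordinates, and one already suffices to reach it.

Our protocols need barriers much finer than the diffusion length $\sqrt T$, and we have not quantified the loss at finite resolution. The sharp constant on the strict line remains open, as does the case of interactions that involve all spatial directions.

**References**

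[1] U. Seifert, Rep. Prog. Phys. **75**, 126001 (2012).
[2] T. Schmiedl and U. Seifert, Phys. Rev. Lett. **98**, 108301 (2007).
[3] E. Aurell, C. Mejía-Monasterio, and P. Muratore-Ginanneschi, Phys. Rev. Lett. **106**, 250601 (2011).
[4] R. Bao, arXiv:2607.20420.
[5] P. Zhao and G. Xu, arXiv:2612.36089.
[6] L. Cocconi, J. Knight, and C. Roberts, arXiv:2211.16377.
[7] L. T. Stutzer and S. A. M. Loos, arXiv:2609.02720.
[8] J. Lekscha, H. Wilming, J. Eisert, and R. Gallego, arXiv:1612.00029.
[9] S. A. M. Loos and S. H. L. Klapp, New J. Phys. **22**, 123051 (2020).
[10] S. Lifson and J. L. Jackson, J. Chem. Phys. **36**, 2410 (1962).
[11] J.-C. Delvenne and H. Sandberg, arXiv:1308.1213.
[12] T. Harada and S.-i. Sasa, Phys. Rev. Lett. **95**, 130602 (2005).
[13] J. M. Horowitz and M. Esposito, Phys. Rev. X **4**, 031015 (2014).
[14] L. Ambrosio, N. Gigli, and G. Savaré, *Gradient Flows in Metric Spaces and in the Space of Probability Measures* (Birkhäuser, 2005), Theorem 8.3.1.
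[15] A. Bensoussan, J.-L. Lions, and G. Papanicolaou, *Asymptotic Analysis for Periodic Structures* (North-Holland, 1978).

## End Matter

*Regularity*—Confinement gives $\langle e^{c|x|^2}\rangle_0<\infty$ for some $c>0$. On balls of radius $(1+|x|)^{-1}$, the rescaled stationary equation has uniformly bounded smooth coefficients. The Harnack and Schauder estimates then give

$$
|\nabla^k\pi|\le C_k(1+|x|)^k\pi,\qquad c\,e^{-C|x|^2}\le\pi\le C\,e^{-c|x|^2}.
$$

By Jensen's inequality, $\langle|x|^k|x_i\rangle_0\le C_k(1+|x_i|)^k$. Hence $|\tilde f_i|\le C(1+|x|)$, and $\nu$, $\tilde f_i$ and their derivatives grow at most polynomially.

For a given protocol the noise is additive, so the stochastic flow and its inverse have deterministically bounded derivatives. Transporting $p(0)$ by this flow gives

$$
|\nabla^kp|/p\le C\big\langle(1+|X(0)|)^k\,\big|\,X(t)=X\big\rangle .
$$

The right side has moments of all orders, which justifies our integrations by parts. This last constant depends on the protocol. Those in the next two sections do not.

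*Profitable cycles stay near the steady state*—Assume $W\le0$. Quantities without an index are vectors over all $N$ particles. Summing Eq. (3) over all $i$ gives $\int\|\bar v\|^2dt\le\int\|g\|^2dt$.

Let $u_i=v_i-\bar v_i=e(\tilde f_i-g_i)-\nabla_i\ln(p/p_i)$, and let $I=D_{\rm KL}[p\|\prod_ip_i]$. As in the information-flow balance of Ref. [13],

$$
\dot I=\sum_i\langle u_i\cdot\nabla_i\ln(p/p_i)\rangle\le\tfrac12\|\tilde f-g\|^2-\tfrac12\|u\|^2 .
$$

Conditional expectation is an orthogonal projection, so $\|v\|^2=\|\bar v\|^2+\|u\|^2$ and $\|\tilde f\|^2=\|g\|^2+\|\tilde f-g\|^2$. Therefore

$$
\mathcal E\equiv\int_0^T\|v\|^2dt\le\int_0^T\|\tilde f\|^2dt+2[I(0)-I(T)].\tag{15}
$$

The quadratic Wasserstein distance from $p(0)$ to $p(t)$ is at most $\int_0^t\|v\|dt'$ [14], and hence at most $\omega\equiv\sqrt{T\mathcal E}$. The same bound holds for the products of the marginals. Thus $\|\tilde f\|\le C(1+\omega)$, and Eq. (15) with $I(T)\ge0$ gives $\mathcal E=O(1)$ for small $T$.

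To improve this, use the variational inequality $I(T)\ge\langle\Phi\rangle-\ln\int e^\Phi\prod_ip_i$ at time $T$, with

$$
\Phi=\min\Big\{\ln\frac{\pi}{\prod_i\pi_i},\,M\Big\}.
$$

Since $|\nabla\Phi|\le C(1+|x|)$ and $\pi$ has Gaussian tails,

$$
\langle\Phi\rangle\ge I(0)-Ce^{-cM}-C\omega,\qquad \int e^\Phi\prod_ip_i\le1+Ce^M\omega .
$$

Choose $e^M=T^{-1/4}$. Equation (15) then shows that $\mathcal E$ is bounded by a positive power of $T$. Hence, for some $\beta>0$,

$$
\omega=O(T^{1/2+\beta}).\tag{16}
$$

*Proof of Eq. (9)*—Let $\Lambda=\ln(1/T)$, and write $\tilde O$ for estimates up to powers of $\Lambda$. Let $\chi$ be a smooth cutoff with uniformly bounded derivatives, equal to one for $|x|\le\Lambda$ and zero for $|x|\ge2\Lambda$. Set

$$
\phi=\chi\tilde f_i,\qquad k=\phi\tilde f_i+\partial_i\phi,\qquad\bar k=\langle k|x_i\rangle_0 .
$$

These functions and their gradients are uniformly $\tilde O(1)$. For any function with this property, the associated $K$ has norm $\tilde O(1)$. By Eq. (16), the last term of Eq. (8) is then $o(\sqrt T)$.

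We have $|\tilde f_i-\phi|\le C(|x|-\Lambda/2)_+$. The right side is Lipschitz, and its steady-state norm is smaller than any power of $T$. Equation (16) therefore gives, for $G=\langle\phi|X_i\rangle$,

$$
\|g_i-G\|\le\|\tilde f_i-\phi\|=o(\sqrt T).
$$

In particular $\|G(0)\|=o(\sqrt T)$. A first use of Eq. (8) now shows that $\|G\|$ and $\|g_i\|$ are $\tilde O(\sqrt T)$.

Next apply Eq. (8) to $k-\bar k$, whose conditional mean vanishes initially. This gives $\|\langle k|X_i\rangle-\bar k\|=\tilde O(\sqrt T)$. By Eq. (2),

$$
\|\bar k\|=\|\bar k\|_0+\tilde O(\omega)=\|q_i\|_0+o(1).
$$

The function $K$ associated with $\phi$ is $\langle k|X_i\rangle-Gg_i$, and $\|Gg_i\|\le\sup|\phi|\,\|g_i\|=\tilde O(\sqrt T)$. Hence $\|K\|\le\|q_i\|_0+o(1)$. A final use of Eq. (8) proves Eq. (9).

*Realizing the mobility*—Here $T$ is fixed. Let $\theta(X_i)$ be smooth, with $|\nabla\theta|\ge1$ and bounded derivatives of order $\ge1$. Let $\kappa(\theta)\in(0,1)$ be smooth and periodic. Take a smooth function $j\ge0$ of period one and mean one, supported on a fraction $\varphi$ of the period. Add to $V_i$ the barrier $B(\theta,\theta/\delta)$, where

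$$
B(\theta,z)=\ln\{1+[\kappa(\theta)^{-1}-1]\,j(z)\}\ge0 .
$$

Denoting $z$ averages by an overline, we have

$$
\overline{e^B}=1/\kappa,\qquad Z\equiv\overline{e^{-B}}\in[1-\varphi,1],\qquad \overline B\le\varphi\ln(1+C/\varphi).
$$

The limit $\delta\to0$ is periodic homogenization [15]. Let $F$ be the remaining force on the particle, and split $\nabla=\nabla_\parallel+\nabla_\perp$ along and across the level sets of $\theta$. For a test function $H$, define

$$
H_\delta=H+\delta\,J(\theta,\theta/\delta)\,\frac{\nabla\theta\cdot\nabla H}{|\nabla\theta|^2},\qquad\partial_zJ=\kappa e^B-1 .
$$

The generator is $L=e^B(\nabla+F)\cdot e^{-B}\nabla$. Direct substitution gives

$$
e^{-B}LH_\delta=e^{-B}(\nabla+F)\cdot\nabla_\parallel H+(\nabla+F)\cdot\kappa\nabla_\perp H+\partial_z(\cdots)+O(\delta).
$$

A corrector of order $\delta^2$ removes the part of $LH_\delta$ with zero $e^{-B}$-weighted mean. The process therefore converges in law to the diffusion with generator

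$$
(\nabla+F)\cdot\nabla_\parallel+Z^{-1}(\nabla+F)\cdot\kappa\nabla_\perp .
$$

As $\varphi\to0$, the mobility becomes $1$ along the barriers and $\kappa$ across them.

We take these limits for one barrier at a time, starting with the last one inserted. The law at its insertion is then a fixed density. By the Riemann–Lebesgue lemma the insertion work tends to $\langle\overline B\rangle$, which vanishes with $\varphi$. Removal contributes nonpositive work. The work of the bounded potential $T\Psi_i$ converges with the law.

On the line, $\theta=x_i$ gives Eq. (10) directly. For the grating, take $\theta=x_i-\epsilon\eta_i/s$ and let a constant $\kappa$ tend to zero. The tangent field $\mathcal D=\partial_x+(s/\epsilon)\partial_\eta$ has squared length $\ell^2=1+(hs\mu/\epsilon)^2$, and the area element is $h\mu\,dx\,d\eta$. The generator in this plane is therefore

$$
\mu^{-1}\mathcal D\,\mu\,\ell^{-2}\mathcal D+\ell^{-2}\big(f_i-T\mathcal D\Psi_i-hs\mu\,y_{i,1}/\epsilon\big)\mathcal D .
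$$

As $h\to0$, we have $\ell\to1$ and the last force vanishes. The initial law of $\eta_i$ on the circle tends to $\mu$, independently of $x$. This gives Eq. (10) with $\kappa=1$.

*Expansion of the work*—Fix $\mu,\kappa,s,U$ and the $\psi_i$, and insert $\pi(1+\epsilon P_1+\epsilon^2P_2)$ into Eq. (10). Since $(\partial_i-f_i)\pi=-\pi\nu_i$, the first order is solved by $P_1=\sum_{i\in\mathcal C}\nu_i\gamma_i$, where $\gamma_i=\gamma(\eta_i,\tau)$ obeys Eq. (12). The second order is

$$
\pi\partial_\tau P_2=\sum_i\Big\{\kappa_i(D_i\gamma_i-1)\,\partial_i(\pi\nu_i)-D_i^\dagger\kappa_i\big[\pi D_i(P_2+\Psi_i)+(\partial_i-f_i)(\pi P_1)\big]\Big\}.
$$

This is a parabolic equation on a torus, with $x$ as a parameter. Its solution and the derivatives of the solution grow at most polynomially in $x$. The residual in Eq. (10) is thus $O(\epsilon^3)$ in $L^1$. Markov evolution contracts $L^1$, so the error in $P$ is also $O(\epsilon^3)$.

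Now integrate out all particles except $i$. We use $\langle\gamma\rangle_\mu=0$, the vanishing marginal current, and

$$
\int(\partial_i-f_i)(\pi\nu_i)\prod_{l\ne i}dx_l=-\pi_iq_i .
$$

The first-order marginal vanishes. The second-order marginal $\pi_ir_i$ satisfies

$$
\partial_\tau r_i=D^\dagger\kappa\,(q_i\gamma-Dr_i-\psi_iDU).
$$

The zeroth order does no work over a cycle, so the work is

$$
T^2\sum_{i\in\mathcal C}\int\langle r_i\,\partial_\tau\Psi_i\rangle_{\pi_i\mu}\,d\tau+O(T^{5/2}).
$$

The leading coefficient is continuous in $\psi_i\in L^2(\pi_i)$, and $r_i=q_ir$ when $\psi_i=q_i$. This proves Eq. (11).

*Proof of Eq. (14)*—Take $\mu\propto\exp[R^2\cos(\eta/R)]$ on a circle of radius $R$. Then $D^\dagger=s(b_R-\partial_\eta)$, where $b_R=R\sin(\eta/R)$. As $R\to\infty$, $b_R\to\eta$ locally uniformly with its derivatives, while $|b_R'|\le1$.

By the Feynman–Kac formula, the first-stage solutions $\gamma$, $\partial_\eta\gamma$ and $r$ obey polynomial bounds uniform in $R$ and converge locally to Eq. (13). Fatou's lemma gives

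$$
\liminf_{R\to\infty}\langle r_*^2\rangle_\mu\ge(1-\tau_0)^4/8 .
$$

At fixed $R$, $r_*$ depends continuously on $s(\cdot)$ in the uniform norm. We may therefore replace $s$ by a step function.

In the second stage, $s$ is constant and $U=-r_*(1-\tau)/\tau_0$. The function $\Delta=r+U$ starts at zero, has zero mean, and obeys

$$
\partial_\tau\Delta=-D^\dagger D\Delta+D^\dagger\gamma+r_*/\tau_0 .
$$

The spectral gap of $D^\dagger D$ is proportional to $s^2$. By Eq. (12), $\gamma$ stays bounded in $H^1(\mu)$ as $s\to\infty$, so $D^\dagger\gamma=O(s)$. Hence $\Delta=O(1/s)$ in $L^2(\mu)$.

The initial jump contributes $-\langle r_*^2\rangle_\mu$ to $w$, and the ramp contributes $\frac12\langle r_*^2\rangle_\mu+O(1/s)$. Taking $s\to\infty$, then $R\to\infty$, and finally $\tau_0\to0$ brings $w$ down to $-1/16$, matching the bound obtained from Eq. (9).
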